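\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\allowdisplaybreaks

\begin{document}

\title{Structural break analysis for weak eigenvalues of covariance operators:\\ a sharp phase transition under Gaussian white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
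\maketitle

\begin{abstract}
This paper determines which part of a changing covariance operator can be recovered from $n$ curves recorded in $p$ coordinates with standard Gaussian white noise, when $p/n\to\gamma\in(0,\infty)$ and the position of the eigenfunctions is unknown. The operator $S(x)$, indexed by rescaled time, may break or drift in any way of bounded variation. Such a path splits into irreducible blocks, and the fate of a block is decided by whether the norm of $\int S(x)\otimes S(x)dx$ on it exceeds $\gamma$. The spectrum of the blocks above this threshold can be estimated on all time segments to any prescribed accuracy, by a procedure whose single tuning parameter must be large enough. The error is of order $n^{-1/2}$ if the curves lie in a fixed finite-dimensional space and their empirical second moments converge at that rate, and this yields a test for eigenvalue breaks. Blocks strictly below the threshold cannot be detected consistently, even for independent Gaussian curves. Two consequences have no stationary counterpart. A break in the eigenfunctions can make arbitrarily small eigenvalues estimable. And there are estimable paths for which no partial sample, rolling or nonnegatively weighted covariance matrix has an eigenvalue separated from the noise.
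\end{abstract}

\section{Introduction}\label{sec:intro}

The eigenvalues of a covariance operator summarize the variability of functional data and decide how many principal components are kept. If curves are collected over time, these eigenvalues may change. Aue, Rice and S\"onmez (2018) proposed to detect such changes from the eigenvalues of partial sample covariance operators. Their tests are calibrated under stationarity, and their theory rests on the consistency of the sample covariance operator. They point to changes in the eigenfunctions as a separate and harder problem.

Consistency is lost when curves are recorded with noise in a number $p$ of coordinates comparable to the sample size $n$, as with a century of daily measurements. For stationary data the consequences are well understood. If the noise has unit variance and $p/n\to\gamma$, a signal eigenvalue can be estimated if it exceeds $\sqrt\gamma$, and cannot be detected consistently if it is smaller; see Baik et al.\ (2005), Paul (2007) and Onatski et al.\ (2013). Each eigenvalue passes or fails this test on its own. Structural break analysis requires the corresponding statement for an operator whose eigenvalues and eigenfunctions both move. Applying the stationary rule to each stationary segment turns out to give the wrong answer.

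In this paper, the question is settled for every path $S$ of trace class covariance operators with bounded variation, apart from the case of equality at the threshold. The noise is Gaussian and white with known variance, while the curves may be serially dependent and non-Gaussian. The units that pass or fail are the minimal subspaces left invariant by all $S(x)$. Such a subspace is called visible if the restriction of $S$ to it satisfies
\[
\Big\|\int_0^1 S(x)\otimes S(x)\,dx\Big\|>\gamma .
\]
Theorem \ref{thm-est} shows that the spectrum of the visible part can be estimated on all time segments, including eigenvalues that are far below $\sqrt\gamma$ at all times. In finite dimensions, under a root-$n$ condition on the empirical second moments of the curves, the whole integrated visible path is recovered at the rate $n^{-1/2}$, up to one rotation. No eigenvalue gaps are needed. Theorem \ref{thm-low} shows that, for independent Gaussian curves, subspaces with the reverse strict inequality cannot be detected consistently. The threshold is reached by replacing the indicator weights of partial sums with matrix-valued weights. Nonnegative scalar weights can miss it by an arbitrarily large factor.

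This work builds on several lines of research. D\"ornemann and Paul (2024) obtained the limit of the partial sample eigenvalue process in proportional dimension, for spikes above the classical threshold, and tested for changes in their size with directions held fixed. Dette and Kutta (2021) tested for relevant changes in eigenvalues and eigenfunctions when the sample covariance operator is consistent. Hong et al.\ (2023) found optimal scalar weights for fixed principal components under heteroscedastic noise. The closest results concern two samples with one spike each. Li (2025) and Du et al.\ (2026) showed that correlation between the two spikes lowers the detection threshold, and reached the new threshold with cycle counts and with spectral methods, respectively. Their threshold is the special case \eqref{two-view} below. The map $D\mapsto\int SDS$ also has a counterpart in the Bayesian analysis of several spiked Wigner matrices with known coupling matrices (Reeves, 2020; Rossetti and Reeves, 2023), and a related threshold is known for dynamic networks (Ghasemian et al., 2016). Here the path is arbitrary and is itself the unknown. The description of its estimable part, and the estimation of that part, appear to be new.

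Several tools are borrowed. The weighted matrix of Section \ref{main} is of the same kind as the Bethe Hessian of Saade et al.\ (2014) and the matrices of Du et al.\ (2026). Its noise part is handled by strong asymptotic freeness and a Fock space factorization in the spirit of Lehner (1999). The reconstruction step adapts the realization algorithm of Ho and Kalman (1966), and the lower bound is a conditioned second moment argument, as in Perry et al.\ (2018).

The paper proceeds as follows. Section \ref{main} gives the model and a limit theorem for matrix-weighted sums. Section \ref{change-sec} contains the estimator, the break test and the lower bound. Examples are worked out in Section \ref{examples}, and Section \ref{sec:conc} concludes. Proofs are in Appendices \ref{app-a}--\ref{app-c}. Below, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert--Schmidt and trace norms, $\otimes$ is the tensor product of operators, $ff^*$ is the operator $h\mapsto\langle f,h\rangle f$, and $\sym A=(A+A^*)/2$. The $j$th largest positive eigenvalue of $A$ is $\lambda_j(A)$, set to zero if there are fewer than $j$. Integrals without limits are over $(0,1]$, and ``with high probability'' means with probability tending to one.

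\section{Framework}\label{main}

Let $\HH$ be a real separable Hilbert space, such as $L^2([0,1])$. A \emph{path} is a left-continuous function $S$ from $(0,1]$ to the positive semidefinite trace class operators on $\HH$ that has bounded variation in trace norm. For an interval $J$, write $S[J]=\int_JS(x)dx$. Suppose that curves $f_1,\ldots,f_n\in\HH$ are observed through
\begin{equation}\label{model}
X_i=U_nf_i+Z_i\in\RR^p,\qquad i=1,\ldots,n .
\end{equation}

\begin{assumption}\label{as-1}
It is assumed that $p/n\to\gamma\in(0,\infty)$ and that

(a) the $Z_i$ are independent $N(0,I_p)$ vectors, independent of $(f_i)$;

(b) $U_n\colon\HH\to\RR^p$ is a deterministic linear contraction with $\|U_nh\|\to\|h\|$ for every $h\in\HH$;

(c) there is a path $S$ such that, for all integers $q\ge1$ and $a$,
\begin{equation}\label{lln}
\sup_{J}\bigg\|\frac qn\sum_{i/n\in J,\ i\equiv a\ (\mathrm{mod}\ q)}f_if_i^*-S[J]\bigg\|_1=o_P(1),
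\end{equation}
where the supremum is over the subintervals of $(0,1]$.
\end{assumption}

The map $U_n$ may be thought of as returning $p$ basis coefficients. It is treated as unknown. This expresses that no smoothness or sparsity of the eigenfunctions is available, and it is the natural setting for methods that, like those based on sample eigenvalues, are invariant under rotations of $\RR^p$. Rates of convergence require a stronger condition. It refers to the visible subspace $\cV$ of Section \ref{sec-vis}.

\begin{assumption}\label{as-2}
The space $\HH$ is finite-dimensional and $U_n$ is an isometry. Moreover, the left-hand side of \eqref{lln} is $O_P(n^{-1/2})$ when $S$ is replaced with paths $S_n$ that leave $\cV$ invariant and satisfy $\int\|S_n-S\|\to0$.
\end{assumption}

The basic case is $S_n=S$. Other choices describe local alternatives. Condition \eqref{lln}, with the rate $n^{-1/2}$ in finite dimensions, holds for independent $f_i\sim N(0,S(i/n))$. It also holds for a sequence made of finitely many centered stationary stretches that are weakly dependent in the sense of Aue et al.\ (2018).

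The central quantity is
\[
\nu(S)=\Big\|\int S(x)\otimes S(x)\,dx\Big\|^{1/2},
\]
the norm of $S$ in the operator Hilbert space of Pisier (1996). Equivalently, $\nu(S)^2$ is the largest eigenvalue of the map $D\mapsto\int S(x)DS(x)dx$ on Hilbert--Schmidt operators. A \emph{weight} of size $m$ is a path $W$ on $\RR^m$ that is a step function. It defines the symmetric $mp\times mp$ matrix
\begin{equation}\label{H-def}
H_n(W)=\frac1p\sum_{i=1}^n\Big\{A(i/n)\otimes X_iX_i^*-W(i/n)\otimes I_p\Big\},\qquad A=W(I_m+W)^{-1}.
\end{equation}
The following theorem shows that its eigenvalues above one are due to the signal alone.

\begin{theorem}\label{thm-count}
Let Assumption \ref{as-1} hold. Let $W$ be a weight such that $\nu(W)^2<\gamma$ and $\gamma$ is not an eigenvalue of $\int W\otimes S$. Then, with high probability,
\[
\#\big\{j\colon\lambda_j(H_n(W))>1\big\}=\#\Big\{j\colon\lambda_j\Big(\int W\otimes S\Big)>\gamma\Big\}.
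\]
\end{theorem}

Since $\|\int W\otimes S\|\le\nu(W)\nu(S)$, with equality if $W$ is proportional to $S$, some admissible weight gives a positive count exactly when $\nu(S)^2>\gamma$. For $m=1$ the relevant quantity is instead
\[
\kappa(S)^2=\sup_{\|u\|=1}\int\langle u,S(x)u\rangle^2dx\le\nu(S)^2 .
\]

\begin{cor}\label{cor-scalar}
Let Assumption \ref{as-1} hold with $\kappa(S)^2\le\gamma$, and let $w\ge0$ be a nonzero step function. Then
\[
\lambda_1\Big(\frac1p\sum_{i=1}^nw(i/n)X_iX_i^*\Big)\le\min_{0<s<1/\max w}\Big\{\frac1s+\frac1\gamma\int\frac{w}{1-sw}\Big\}+o_P(1).
\]
\end{cor}

The minimum is the right end of the limiting spectrum for pure noise (Silverstein and Choi, 1995). Taking $w$ to be an indicator shows that no partial sample or rolling eigenvalue separates from the noise if $\kappa(S)^2\le\gamma$.

\section{Structural breaks in the covariance operator}\label{change-sec}

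\subsection{The visible part of the spectrum}\label{sec-vis}

A closed subspace $E\subset\HH$ is \emph{invariant} if $S(x)E\subset E$ for all $x$, and \emph{minimal} if it is invariant, nonzero and contains no other nonzero invariant subspace. The path is \emph{irreducible} if $\HH$ is minimal. By Lemma \ref{lem-alg}, $\HH$ is an orthogonal sum of minimal subspaces $E_1,E_2,\ldots$. Define the \emph{visible subspace} and the \emph{visible path} by
\[
\cV=\bigoplus_{j\colon\,\nu(S|_{E_j})^2>\gamma}E_j,\qquad S^v=S|_{\cV}.
\]
The sum is finite, because $\nu(S|_{E_j})^2\le\sup_x\|S(x)\|\int\tr S|_{E_j}$, although its terms may be infinite-dimensional. Lemma \ref{lem-alg} also shows that $\cV$ does not depend on the decomposition and that $\nu(S|_{\cV^\perp})^2\le\gamma$. This inequality is strict unless some $E_j$ is \emph{critical}, meaning that $\nu(S|_{E_j})^2=\gamma$.

\subsection{Estimating the visible spectrum}

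The estimator depends on one integer $R\ge2$. Put $q=R(2R+1)$. For $a=0,\ldots,2R$, the indices $i\equiv a\pmod q$ form the $a$th \emph{fold}, and
\[
\hat S_a[J]=\frac qn\sum_{i/n\in J,\ i\equiv a\ (\mathrm{mod}\ q)}(X_iX_i^*-I_p).
\]
The remaining indices form a set $\cI$ of density $1-1/R$. Let $\mathcal{D}_R$ be the set of dyadic subintervals of $(0,1]$ of length at least $2^{-R}$.

\emph{Step 1.} Consider the finitely many weights of size $m\le R$ that are constant on the dyadic intervals of length $2^{-R}$, have entries in $2^{-R}\mathbb{Z}\cap[-R,R]$, and satisfy $\nu(W)^2\le p/n$. For each of them compute \eqref{H-def} with the sum restricted to $\cI$, and take orthonormal eigenvectors for all eigenvalues above one. Each eigenvector consists of $m$ vectors in $\RR^p$. Call all these vectors \emph{seeds}.

\emph{Step 2.} Let $\hat K$ and $\hat K'$ be the matrices with columns
\[
\hat S_k[J_k]\cdots\hat S_1[J_1]v\qquad\mbox{and}\qquad\hat S_{R+k}[J_k]\cdots\hat S_{R+1}[J_1]v,
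\]
respectively, indexed by the seeds $v$, by $1\le k\le R$ and by $J_1,\ldots,J_k\in\mathcal{D}_R$.

\emph{Step 3.} Let the diagonal matrix $\hat\Lambda$ contain the $\hat r$ eigenvalues of $\sym(\hat K^*\hat K')$ above $1/R$, and let $\hat\Phi$ contain corresponding orthonormal eigenvectors. With $\hat D=\hat\Phi\hat\Lambda^{-1/2}$, define the $\hat r\times\hat r$ matrices
\[
\hat M[J]=\sym\big(\hat D^*\hat K^*\hat S_0[J]\hat K'\hat D\big),\qquad J\subset(0,1].
\]

Step 1 finds vectors correlated with each visible subspace. Step 2 spreads this correlation over the whole subspace. The resulting vectors remain very noisy, but the noise in $\hat K$ is almost orthogonal to that in $\hat K'$, and this allows Step 3 to orthonormalize their signal parts.

\begin{theorem}\label{thm-est}
Let Assumption \ref{as-1} hold.

(a) For every $\varepsilon>0$ there is $R_0=R_0(S,\gamma,\varepsilon)$ such that, for each fixed $R\ge R_0$, with high probability,
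\[
\sup_J\,\sup_{j\ge1}\big|\lambda_j(\hat M[J])-\lambda_j(S^v[J])\big|\le\varepsilon .
\]

(b) If Assumption \ref{as-2} holds as well, there is $R_0=R_0(S,\gamma)$ such that, for each fixed $R\ge R_0$, $\hat r=\dim\cV$ with high probability, and there are random isometries $O_n$ from $\RR^{\hat r}$ onto $\cV$ with
\[
\sup_J\big\|\hat M[J]-O_n^*S_n[J]O_n\big\|=O_P(n^{-1/2}).
\]
\end{theorem}

The rotation $O_n$ cannot be removed, since $U_n$ is unknown. The eigenvalues of $S^v(x)$ at a given time are approximated by those of $\hat M[J]/|J|$ for a short interval $J$ ending at $x$.

\subsection{Testing for structural breaks in the spectrum}

Suppose that $S_n$ equals $S_n^{(1)}$ on $(0,\tau]$ and $S_n^{(2)}$ on $(\tau,1]$, where $\tau\in[\delta,1-\delta]$ is unknown and $\delta>0$ is given. For $d\ge1$, let
\[
\Delta_n=\max_{j\le d}\big|\lambda_j(S_n^{(1)}|_\cV)-\lambda_j(S_n^{(2)}|_\cV)\big|
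\]
and consider $H_0\colon\Delta_n=0$ against $H_A\colon\Delta_n>0$. The eigenfunctions may change under $H_0$. If $\cV=\HH$, these are the hypotheses of Aue et al.\ (2018). Define
\[
\hat\Delta_n=\frac1\delta\max_{j\le d}\big|\lambda_j(\hat M[(0,\delta]])-\lambda_j(\hat M[(1-\delta,1]])\big|.
\]
Theorem \ref{thm-est}(b) and Weyl's inequality give the next result.

\begin{cor}\label{cor-test}
Under the conditions of Theorem \ref{thm-est}(b), $\hat\Delta_n=\Delta_n+O_P(n^{-1/2})$. Hence, for any $b_n\to\infty$, the test that rejects if $\sqrt n\hat\Delta_n>b_n$ has rejection probability tending to zero under $H_0$, and tending to one if $\sqrt n\Delta_n\ge2b_n$.
\end{cor}

The order $n^{-1/2}$ cannot be improved. For independent Gaussian curves, multiplying $S_n^{(2)}$ by $1+n^{-1/2}$ changes the law of the sample by a bounded Kullback--Leibler divergence, even if $U_n$ is known.

\subsection{Sharpness of the threshold}

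The restriction to $\cV$ is a feature of the problem and applies to every method.

\begin{theorem}\label{thm-low}
Let $p/n\to\gamma$, let $S=S'\oplus S''$ with $\nu(S'')^2<\gamma$, and let the $f_i\sim N(0,S(i/n))$ be independent, with noise as in Assumption \ref{as-1}(a). There are random maps $U_n$, all of whose realizations satisfy Assumption \ref{as-1}(b), such that the law of $(X_1,\ldots,X_n)$ under $S$ is contiguous to its law under $S'\oplus0$. The latter law does not depend on the realization of $U_n$. If $\dim\HH<\infty$, the $U_n$ are isometries for large $n$.

Consequently, if a real parameter $\psi$ of the path has an estimator that is consistent under both $S$ and $S'\oplus0$ for all such sequences $(U_n)$, then $\psi(S)=\psi(S'\oplus0)$.
\end{theorem}

If no summand is critical, this applies with $S'=S^v$. A feature of $S$ that is not a feature of its visible part, such as an eigenvalue break on $\cV^\perp$, then cannot be inferred consistently. For an irreducible path the outcome is all or nothing: the whole spectrum is estimable if $\nu(S)^2>\gamma$, and the sample is contiguous to pure noise if $\nu(S)^2<\gamma$.

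\section{Examples}\label{examples}

\subsection{Breaks with fixed and with changing eigenfunctions}

If the eigenfunctions $\varphi_j$ are fixed and their eigenvalues $\theta_j(x)$ vary, then each $\varphi_j$ spans a minimal subspace, which is visible exactly when $\int\theta_j^2>\gamma$. For a constant path this is the classical condition $\theta_j>\sqrt\gamma$.

Next let $S$ jump from $S^{(1)}$ to $S^{(2)}$ at $\tau$. Suppose that $S^{(1)}$ has simple eigenvalues, and that the graph joining two of its eigenfunctions whenever $\langle\varphi_j,S^{(2)}\varphi_k\rangle\ne0$ is connected. In finite dimensions this holds for almost all pairs. Every invariant subspace is spanned by some of the $\varphi_j$, so the path is irreducible. Since $\nu(S)^2\ge\tau\lambda_1(S^{(1)})^2$, a single eigenvalue above $\sqrt{\gamma/\tau}$ makes \emph{all} eigenvalues of both operators estimable, however small they are. Without the break, those below $\sqrt\gamma$ would be lost.

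If $S^{(1)}$ and $S^{(2)}$ have rank one, with eigenvalues $\theta_1,\theta_2$ and eigenfunctions at angle $\alpha$, then
\begin{equation}\label{two-view}
\nu(S)^2=\lambda_1\begin{pmatrix}t_1&\sqrt{t_1t_2}\cos^2\alpha\\ \sqrt{t_1t_2}\cos^2\alpha&t_2\end{pmatrix},\qquad t_1=\tau\theta_1^2,\quad t_2=(1-\tau)\theta_2^2 .
\end{equation}
This recovers the threshold for two correlated spikes mentioned in the introduction.

\subsection{A drifting eigenfunction}

Let $S(x)=\theta\varphi(x)\varphi(x)^*$ with $\theta>0$ and $\|\varphi(x)\|=1$. If $\varphi(x)=(\cos\pi x,\sin\pi x)$, then $\nu(S)^2=\theta^2/2$ and $\kappa(S)^2=3\theta^2/8$. More generally, Carath\'eodory's theorem gives a step function $\varphi$ in $\RR^r$ whose fourth moments are those of the uniform distribution on the sphere. Then $\int SDS=\theta^2\{(\tr D)I+D+D^*\}/\{r(r+2)\}$, the path is irreducible, and
\[
\nu(S)^2=\frac{\theta^2}r,\qquad\kappa(S)^2=\frac{3\theta^2}{r(r+2)} .
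\]
For $r\gamma<\theta^2\le r(r+2)\gamma/3$, Theorem \ref{thm-est} recovers the path, while by Corollary \ref{cor-scalar} no nonnegatively weighted covariance matrix has an eigenvalue separated from the noise.

If $\varphi$ is continuous, the path is irreducible on the closed span of $\varphi$. Indeed, for an invariant $E$, each $\varphi(x)$ lies in $E$ or in $E^\perp$, and by continuity the choice does not depend on $x$. The next result shows how fast the eigenfunction must move before $\theta$ can be hidden.

\begin{pro}\label{pro-speed}
Let $\dim\HH=\infty$. The infimum of $\nu(\varphi\varphi^*)^2$ over absolutely continuous $\varphi$ with $\|\varphi(x)\|=1$ and $\int\|\varphi'\|^2\le L^2$ equals
\[
\frac{6\pi}{5\sqrt5\,L}\,(1+o(1))\qquad(L\to\infty).
\]
\end{pro}

Thus, for large $L$, the eigenvalue is visible under every drift of root mean square speed at most $L$ if $\theta^2$ exceeds $5\sqrt5\,\gamma L/(6\pi)$ by a fixed factor. If $\theta^2$ falls short by a fixed factor, some such drift hides it.

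\section{Conclusion}\label{sec:conc}

Under Gaussian white noise in proportional dimension, and apart from critical summands, the estimable part of a covariance path is the sum of its irreducible blocks with $\nu^2>\gamma$. Changes in the eigenfunctions therefore determine which eigenvalue breaks can be found. Several matters are left open. The critical case is not decided. The mean and the noise variance were taken as known, and colored or non-Gaussian noise is not covered. Corollary \ref{cor-test} gives a rate but no limit distribution. Finally, $R_0$ depends on the unknown path and the number of weights grows very quickly with $R$. The estimator thus establishes what is attainable, and no claim is made about its finite-sample performance.

\appendix

\section{Proof of Theorem \ref{thm-count} and Corollary \ref{cor-scalar}}\label{app-a}

The argument is divided into four lemmas. Throughout, $U=U_n$ and $\Pi$ is the orthogonal projection onto $\cV$. The symbol $\delta_n$ stands for a term whose norm is $o_P(1)$ under Assumption \ref{as-1}, in which case $S_n$ means $S$, and $O_P(n^{-1/2})$ if Assumption \ref{as-2} holds as well. The first lemma collects known facts. Part (a) is due to Haagerup; see Pisier (1996).

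\begin{lemma}\label{lem-alg}
(a) For paths $S,S'$ on any two spaces, $\|\int S\otimes S'\|\le\nu(S)\nu(S')$. Hence $\nu(\bigoplus_jS_j)=\sup_j\nu(S_j)$.

(b) Every invariant subspace is an orthogonal sum of minimal subspaces. If two minimal subspaces are not orthogonal, the restrictions of $S$ to them are orthogonally equivalent.
\end{lemma}

\begin{proof}
(a) The self-adjoint operator $\int S\otimes S'$ acts on Hilbert--Schmidt operators by $B\mapsto\int SBS'$. Let $B=uDv^*$ be a singular value decomposition. Then
\[
\langle B,SBS'\rangle=\langle D^{1/2}u^*SuD^{1/2},\,D^{1/2}v^*S'vD^{1/2}\rangle .
\]
With $B_1=uDu^*$, one has $\int\|D^{1/2}u^*SuD^{1/2}\|_2^2=\int\langle B_1,SB_1S\rangle\le\nu(S)^2\|B\|_2^2$, and similarly for $S'$. The Cauchy--Schwarz inequality gives the first claim. The second follows because the tensor square of $\bigoplus S_j$ is the direct sum of the $S_j\otimes S_k$.

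(b) Orthogonal complements of invariant subspaces are invariant. By Zorn's lemma it is therefore enough to find a minimal subspace inside a given nonzero invariant one. If $S$ vanishes there, any line will do. Otherwise let $\mathcal N$ be an eigenspace, within that subspace, of some $S(x)$ for a nonzero eigenvalue. Choose an invariant $E_0$ for which $E_0\cap\mathcal N$ is nonzero and of least dimension, and let $E$ be the smallest invariant subspace containing $E_0\cap\mathcal N$. A splitting of $E$ into two invariant subspaces splits $E_0\cap\mathcal N$. One of the two then contains $E_0\cap\mathcal N$ and so equals $E$. Thus $E$ is minimal.

If $E,E'$ are minimal, the projection $P\colon E\to E'$ intertwines the restrictions of $S$. The spectral subspaces of $P^*P$ are invariant, so $P$ is a multiple of an isometry. If $P\ne0$, its range is invariant and hence equals $E'$.
\end{proof}

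The next lemma uses the following result. Let $\mathbf Z_1,\ldots,\mathbf Z_B$ be independent $p\times n_b$ matrices of standard Gaussian variables, with $n_b/p\to c_b>0$. Let $x_1,\ldots,x_B$ be free elements of a $C^*$-algebra with a faithful trace, $x_b$ having the Marchenko--Pastur law with mean and variance $c_b$. Then the norm and the normalized trace of any polynomial in the $\mathbf Z_b\mathbf Z_b^*/p$ with matrix coefficients converge in probability to those of the same polynomial in the $x_b$. This is the strong asymptotic freeness of GOE and deterministic matrices (Fan et al., 2021), applied to one GOE matrix and the coordinate projections that cut out the blocks $\mathbf Z_b$. For the passage to matrix coefficients, see Male (2012).

\begin{lemma}\label{lem-noise}
Let $W_b$ be positive semidefinite $m\times m$ matrices with $\|\sum_bc_bW_b\otimes W_b\|\le\beta<1$. Let $A_b=W_b(I+W_b)^{-1}$, let $\bar W_n\to\sum_bc_bW_b$, and put
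\[
H^0=\frac1p\sum_bA_b\otimes\mathbf Z_b\mathbf Z_b^*-\bar W_n\otimes I_p .
\]
There is $c>0$, depending only on the $W_b$ and $\beta$, such that $I-H^0\ge cI$ with high probability. The $m\times m$ matrix of normalized traces of the $p\times p$ blocks of $(I-H^0)^{-1}$ tends to $I_m$ in probability.
\end{lemma}

\begin{proof}
Let $\ell_1,\ldots,\ell_B$ be the creation operators on the full Fock space over $\mathbb C^B$ with vacuum $\Omega$, so that $\ell_b^*\ell_{b'}=1_{\{b=b'\}}I$ and $\ell_b^*\Omega=0$. In the vacuum state, the operators $x_b=(\ell_b+\sqrt{c_b})(\ell_b+\sqrt{c_b})^*$ are free and have the required Marchenko--Pastur laws (Nica and Speicher, 2006, Lectures 7 and 13). Define
\[
h=\sum_b(A_b\otimes x_b-c_bW_b\otimes I),\qquad L=\sum_b\sqrt{c_b}\,W_b\otimes\ell_b,\qquad Q=I-\sum_bA_b\otimes\ell_b\ell_b^* .
\]
Because $(I-A_b)W_b=A_b$ and $W_bA_b=W_b-A_b$,
\[
QL=\sum_b\sqrt{c_b}\,A_b\otimes\ell_b,\qquad L^*QL=\sum_bc_b(W_b-A_b)\otimes I,
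\]
and therefore
\begin{equation}\label{factor}
I-h=(I-L)^*Q(I-L).
\end{equation}
The projections $\ell_b\ell_b^*$ are mutually orthogonal, so $Q\ge(1-\max_b\|A_b\|)I$. With $\Psi(D)=\sum_bc_bW_bDW_b$, one has $(L^k)^*L^k=\Psi^k(I_m)\otimes I$ and hence $\|L^k\|^2\le\sqrt m\,\beta^k$. Thus $\|(I-L)^{-1}\|\le m^{1/4}/(1-\sqrt\beta)$, and $I-h\ge2cI$ for a constant $c$ as stated. Both $I-L^*$ and $Q$ fix the vectors $u\otimes\Omega$, so \eqref{factor} gives
\[
\langle u\otimes\Omega,(I-h)^{-1}u'\otimes\Omega\rangle=\langle u,u'\rangle .
\]
The algebra with faithful trace is the image of the algebra generated by the $x_b$ in the GNS representation of the vacuum state. The lower bound and the last identity pass to this image. Convergence of norms now gives the first claim. The second follows from convergence of traces, after uniform approximation of $t\mapsto1/(1-t)$ by polynomials on a compact subinterval of $(-\infty,1)$.
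\end{proof}

In the next two lemmas, $W$ is a weight and $H$ is the matrix \eqref{H-def} with the sum restricted to a union $\cI$ of residue classes of density $\rho\in(0,1]$. It is assumed that $\rho\nu(W)^2/\gamma\le\beta<1$, and
\[
T=\frac\rho\gamma\int W\otimes S .
\]
If $U$ is an isometry, $\RR^m\otimes U\HH$ is called the signal block and its orthogonal complement the noise block.

\begin{lemma}\label{lem-schur}
Let $\dim\HH=r<\infty$, let $U$ be an isometry, and let $\Pi_0$ be an orthogonal projection that commutes with all $S_n(x)$. There are $c,C>0$, depending only on $W,\beta,\gamma$ and a bound for $\sup_x\|S(x)\|$, such that with high probability $\|H\|\le C$ and the noise block of $I-H$ is at least $cI$. For $z\ge1$, let $F(z)$ be the Schur complement of the noise block in $zI-H$, viewed as an operator on $\RR^m\otimes\HH$. Then
\[
F(1)=I-T+o_P(1),\qquad\sup_{z\ge1}\big\|\{I\otimes(I-\Pi_0)\}F(z)\{I\otimes\Pi_0\}\big\|=\delta_n .
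\]
\end{lemma}

\begin{proof}
The bound on $\|H\|$ follows from \eqref{lln} and the fact that a standard Gaussian $p\times n$ matrix has norm at most $2(\sqrt p+\sqrt n)$ with high probability.

Let $W$ equal $W_b$ on the interval $J_b$. Let $n_b$ be the number of $i\in\cI$ with $i/n\in J_b$, so that $n_b/p\to c_b=\rho|J_b|/\gamma$, and put $\bar W_n=\sum_b(n_b/p)W_b$. Choose coordinates in which $U\HH$ consists of the first $r$ coordinates. The data matrix of the $b$th group then has an upper part $\mathbf Y_b$ with $r$ rows, and a lower part that is standard Gaussian and independent of all upper parts. By assumption,
\begin{equation}\label{sigma}
\Sigma_b=\frac1p\mathbf Y_b\mathbf Y_b^*=\frac{n_b}pI_r+\frac{\rho n}pS_n[J_b]+\delta_n .
\end{equation}
Multiplying this data matrix from the right by an orthogonal matrix does not change $H$. Choose that matrix, as a function of $\mathbf Y_b$, so that the upper part becomes $(\sqrt p\,\Sigma_b^{1/2},0)$. The lower part becomes $(\Gamma_b,\mathbf Z_b)$, where $\Gamma_b$ has $r$ columns, and all $\Gamma_b,\mathbf Z_b$ are again independent standard Gaussian matrices. Let $H^0$ be formed from these $\mathbf Z_b$ as in Lemma \ref{lem-noise}, which applies with $p-r$ in place of $p$. Define the rows of blocks
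\[
\cY=(A_b^{1/2}\otimes\Sigma_b^{1/2})_b,\qquad\cG=(A_b^{1/2}\otimes\Gamma_b/\sqrt p)_b .
\]
Then
\[
zI-H=\begin{pmatrix}(zI+\bar W_n)\otimes I_r&0\\0&zI-H^0\end{pmatrix}-\begin{pmatrix}\cY\\ \cG\end{pmatrix}\begin{pmatrix}\cY\\ \cG\end{pmatrix}^{\!*}.
\]
Work on the event $I-H^0\ge c_0I$ of Lemma \ref{lem-noise}. Put $G(z)=(zI-H^0)^{-1}$, and let $g(z)$ be the $m\times m$ matrix of traces of its blocks, divided by $p$. Then $0\le g(z)\le g(1)=I_m+o_P(1)$. Moreover, uniformly in $z\ge1$,
\begin{equation}\label{quad}
\cG^*G(z)\cG=\operatorname{diag}_b\big(A_b^{1/2}g(z)A_b^{1/2}\otimes I_r\big)+O_P(n^{-1/2}).
\end{equation}
To see this, let $e(z)$ be an entry of the error. Given the $\mathbf Z_b$, it is a centered Gaussian quadratic form, and $\EE[|e'(z)|\mid(\mathbf Z_b)]=O(p^{-1/2})\|G(z)^2\|=O(p^{-1/2})(z-1+c_0)^{-2}$. Since $e(\infty)=0$, one has $\sup_z|e(z)|\le\int_1^\infty|e'(z)|dz$, and \eqref{quad} follows.

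In particular, $\sup_z\|\cG^*G(z)\cG\|\le\max_b\|A_b\|+o_P(1)$. The noise block of $I-H$ is $G(1)^{-1}-\cG\cG^*\ge(1-\|\cG^*G(1)\cG\|)G(1)^{-1}$, which proves the lower bound. The Woodbury identity and \eqref{quad} give, uniformly in $z\ge1$,
\begin{align*}
F(z)&=(zI+\bar W_n)\otimes I_r-\cY\{I-\cG^*G(z)\cG\}^{-1}\cY^*\\
&=(zI+\bar W_n)\otimes I_r-\sum_bW_b(z)\otimes\Sigma_b+O_P(n^{-1/2}),
\end{align*}
where the matrices $W_b(z)=A_b^{1/2}\{I-A_b^{1/2}g(z)A_b^{1/2}\}^{-1}A_b^{1/2}$ are uniformly bounded. By \eqref{sigma}, $(I-\Pi_0)\Sigma_b\Pi_0=\delta_n$, which proves the last claim. Finally, $W_b(1)\to A_b(I-A_b)^{-1}=W_b$ in probability, and \eqref{sigma} yields $F(1)=I-T+o_P(1)$.
\end{proof}

\begin{lemma}\label{lem-seed}
Let $\HH$ be arbitrary. Let $v_1,\ldots,v_N$ be orthonormal eigenvectors for the eigenvalues of $H$ above one, and put $a_k=(I\otimes U^*)v_k$.

(a) With high probability, $N$ is bounded by a constant.

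(b) If $\nu(W)^2\le\gamma$ and $\rho<1$, then $\max_k\|\{I\otimes Q(I-\Pi)\}a_k\|=\delta_n$ for every compact operator $Q$.

(c) Suppose that $I-T$ is invertible, and let $\cE$ be the spectral subspace of $T$ for $(1,\infty)$. With high probability, $N=\dim\cE$ and
\begin{equation}\label{overlap}
\sum_{k=1}^N\langle a_k,e\rangle^2\ge c_1\|e\|^2\qquad\mbox{for all }e\in\cE,
\end{equation}
where $c_1>0$ depends only on $W,S,\beta,\gamma$ and a bound for $\|(I-T)^{-1}\|$.
\end{lemma}

\begin{proof}
Let $P$ run through a sequence of finite rank projections that commute with $\Pi$ and increase to $I$. Let $\tilde U$ be the isometric polar factor of $U$ restricted to $P\HH$, so that $\|UP-\tilde UP\|\to0$. Let $H_P$ be computed from the data $\tilde UPf_i+Z_i$. By \eqref{lln}, $n^{-1}\sum_i\|(I-P)f_i\|^2\to\int\tr\{(I-P)S\}$ in probability. Hence $\|H-H_P\|\le\eta$ with high probability, where $\eta=\eta(P)\to0$ as $P\uparrow I$. Under Assumption \ref{as-2}, take $P=I$, $\tilde U=U$ and $\eta=0$. Lemma \ref{lem-schur} applies to $H_P$ with the path $PSP$ and with $\Pi_0=\Pi P$. Its constants $c,C$ do not depend on $P$, and $T_P=(I\otimes P)T(I\otimes P)\to T$ in norm. Blocks and Schur complements below refer to $H_P$.

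(a) Fix $P$ with $\eta<c$. Then $I-H$ is positive definite on the noise block, so $N\le m\operatorname{rank}P$.

(b) Let $v_k$ have eigenvalue $z>1$ and signal part $e=(I\otimes\tilde U^*)v_k$. Since $\|(zI-H_P)v_k\|\le\eta$, elimination of the noise part gives $\|F(z)e\|\le(1+C/c)\eta$. By Lemma \ref{lem-alg}(a), $T$ has norm at most $\rho$ on $\RR^m\otimes\cV^\perp$. Schur complements are monotone, so $F(z)\ge F(1)$. The diagonal block of $F(z)$ on $\RR^m\otimes P\cV^\perp$ is therefore at least $\frac12(1-\rho)I$ with high probability. Its off-diagonal block is $\delta_n$, uniformly in $z$, and thus
\[
\|\{I\otimes(I-\Pi)\}e\|\le\frac{2(1+C/c)}{1-\rho}\,\eta+\delta_n .
\]
Under Assumption \ref{as-2}, $e=a_k$ and the proof is complete. In general $e=(I\otimes P)a_k+o(1)$, and both $\eta$ and $\|Q(I-P)\|$ tend to zero as $P\uparrow I$.

(c) For large $P$, the operator $I-T_P$ has $\dim\cE$ negative eigenvalues and $\|(I-T_P)^{-1}\|\le2\|(I-T)^{-1}\|$. Block inversion gives $\|(I-H_P)^{-1}\|\le C_1$ with high probability, where $C_1$ does not depend on $P$. As the noise block is positive definite, $I-H_P$ has as many negative eigenvalues as $F(1)$, namely $\dim\cE$. If $\eta\le1/(2C_1)$, the same is true of $I-H$, and
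\[
\|(I-H)^{-1}\|\le2C_1,\qquad\|(I-H)^{-1}-(I-H_P)^{-1}\|\le2C_1^2\eta .
\]
For a unit vector $e\in\cE$, put $\tilde e=(I\otimes U)e$. The signal block of $(I-H_P)^{-1}$ is $F(1)^{-1}$, the space $\cE$ is finite-dimensional, and $\langle e,(I-T)^{-1}e\rangle\le-1/\|T\|$. So, for $P$ large enough, with high probability and for all such $e$,
\[
-\frac1{2\|T\|}\ge\langle\tilde e,(I-H)^{-1}\tilde e\rangle\ge-2C_1\sum_{k=1}^N\langle v_k,\tilde e\rangle^2 .
\]
Since $\langle v_k,\tilde e\rangle=\langle a_k,e\rangle$, this is \eqref{overlap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-count}]
Apply Lemma \ref{lem-seed}(c) with $\rho=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-scalar}]
Let $z(s)$ be the expression in braces and $W_s=sw/(1-sw)$. The function $z$ is strictly convex, tends to infinity at both ends, and has derivative $-s^{-2}(1-\gamma^{-1}\int W_s^2)$. If $s$ lies to the left of its minimizer $s^*$, then $\nu(W_s)^2=\int W_s^2<\gamma$ and $\|\int W_sS\|\le\nu(W_s)\kappa(S)<\gamma$. By Theorem \ref{thm-count}, $H_n(W_s)\le I$ with high probability. Since $W_s/(1+W_s)=sw$, this bounds the eigenvalue in question by $z(s)+o(1)$. Now let $s\uparrow s^*$.
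\end{proof}

\section{Proof of Theorem \ref{thm-est}}\label{app-b}

Fix $R$ and put $\rho=1-1/R$. For large $n$, every weight in Step 1 satisfies $\nu(W)^2\le\gamma$, so Lemma \ref{lem-seed} applies to it with $\beta=\rho$. In particular, the number of seeds is bounded with high probability. Let $K$ be the operator whose columns, indexed like those of $\hat K$, are
\[
S_n[J_k]\cdots S_n[J_1]U^*v\in\HH .
\]

\begin{lemma}\label{lem-fresh}
One has $(I-\Pi)K=\delta_n$ and $\hat K^*\hat K'=K^*K+\delta_n$. Uniformly in $J$, $\hat K^*\hat S_0[J]\hat K'=K^*S_n[J]K+\delta_n$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem-seed}(b), because the operators $S_n[J]$ commute with $\Pi$. Take $Q=S[J_1]$ in general and $Q=I$ under Assumption \ref{as-2}.

Let $u,u'\in\RR^p$ have norms $O_P(1)$ and be functions of the curves and of the noise outside the $a$th fold. Then
\begin{equation}\label{fresh}
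\sup_J\big|\langle u,(\hat S_a[J]-US_n[J]U^*)u'\rangle\big|=\delta_n .
\end{equation}
Indeed, $X_iX_i^*-I=Uf_if_i^*U^*+\Xi_i$ with $\Xi_i=Uf_iZ_i^*+Z_if_i^*U^*+Z_iZ_i^*-I$. The first term is handled by \eqref{lln}. Given the curves and the noise outside the fold, the variables $\langle u,\Xi_iu'\rangle$ in the fold are independent and centered, with variances at most a constant times $\|u\|^2\|u'\|^2(1+\|f_i\|^2)$. By Kolmogorov's inequality they contribute $O_P(n^{-1/2})$.

Each entry of $\hat K^*\hat K'$ or $\hat K^*\hat S_0[J]\hat K'$ is a product of matrices $\hat S_a[\cdot]$ from distinct folds, evaluated between two seeds. These matrices have norms $O_P(1)$, and the seeds do not depend on the noise in any fold. So \eqref{fresh} allows the factors to be replaced with $US_n[\cdot]U^*$ one at a time, starting with fold $0$. It remains to remove the inner factors $U^*U$. They equal $I$ under Assumption \ref{as-2}. In general $U^*U\to I$ strongly, and each such factor stands next to one of finitely many compact operators $S[J']$, $J'\in\mathcal D_R$, so its removal costs $o(1)$.
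\end{proof}

\begin{lemma}\label{lem-span}
For $u\in\cV$ and $\varepsilon>0$ there are $R_1$ and $C$, depending only on $S,\gamma,u,\varepsilon$, with the following property. For each $R\ge R_1$, with high probability there is a vector $\alpha$ such that $\|\alpha\|\le C$ and $\|\Pi K\alpha-u\|\le\varepsilon$.
\end{lemma}

\begin{proof}
First a weight is chosen for each visible summand $E_j$. Put $S_j=S|_{E_j}$ and $\nu_j=\nu(S_j)>\sqrt\gamma$. For $\gamma/\nu_j^2<s<\sqrt\gamma/\nu_j$, the path $W=sS_j$ satisfies
\begin{equation}\label{good-w}
\nu(W)^2<\gamma<\Big\|\int W\otimes S_j\Big\| .
\end{equation}
These strict inequalities persist when $W$ is compressed to a large enough finite-dimensional subspace. After a slight change of $s$, $\gamma$ is moreover not an eigenvalue of the compact operator $\int W\otimes S$. All three conditions are open in $L^2$. They are thus met by a dyadic step function $W^j$ with positive definite values and dyadic rational entries. This weight occurs in Step 1 for all large $R$ and $n$. For all large $R$, the space $\cE^j$ of Lemma \ref{lem-seed}(c) is the spectral subspace of $\int W^j\otimes S$ for $(\gamma,\infty)$, and $c_1$ can be chosen independently of $R$.

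Let $\mathcal A$ be the set of all tuples $(a^j_k)$, with $k\le\dim\cE^j$, of vectors of norm at most one that satisfy \eqref{overlap} for every $j$. This set is weakly compact and does not depend on $R$ or $n$. With high probability it contains the tuple produced by the weights $W^j$. Each $a_k^j$ is a finite list of elements of $\HH$, called its coordinates. For the observed tuple, these are vectors $U^*v$ with $v$ a seed.

Fix $a\in\mathcal A$. Let $\mathcal K\subset\cV$ be the closed span of the vectors $\Pi S[J_k]\cdots S[J_1]g$, where $k\ge1$, the intervals are dyadic, and $g$ is a coordinate of $a$. It is invariant, since each $S(x)$ is a limit of averages over dyadic intervals. Suppose that $\mathcal K\ne\cV$. By Lemma \ref{lem-alg}(b), $\cV\cap\mathcal K^\perp$ contains a minimal subspace $E$, and $S|_E$ is equivalent to some visible $S_j$. Every coordinate $g$ is orthogonal to all $S[J]E$ with $J$ dyadic. The closed span of these spaces is a nonzero invariant subspace of $E$, so $g\perp E$. On the other hand, by \eqref{good-w}, $\cE^j$ contains a nonzero vector with all coordinates in $E$. This contradicts \eqref{overlap}, and so $\mathcal K=\cV$.

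Hence some finite linear combination of the vectors $\Pi S[J_k]\cdots S[J_1]g$ is at distance less than $\varepsilon/2$ from $u$. Because the operators $S[J]$ are compact, the same coefficients work on a weak neighborhood of $a$ in $\mathcal A$. Finitely many such neighborhoods cover $\mathcal A$. Let $C$ bound the norms of their coefficient vectors, and take $R_1$ so large that all products involved occur in Step 2. Replacing $S$ with $S_n$ changes these combinations by $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-est}]
Put $B=K\hat D$. Since $\|\hat D\|\le\sqrt R$ and $\hat D^*\sym(\hat K^*\hat K')\hat D=I$, Lemma \ref{lem-fresh} gives $B^*B=I+\delta_n$ and $(I-\Pi)B=\delta_n$. With high probability, the polar factor $O_n$ of $\Pi B$ is therefore an isometry from $\RR^{\hat r}$ into $\cV$, and $B=O_n+\delta_n$. Using Lemma \ref{lem-fresh} again,
\begin{equation}\label{compress}
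\sup_J\big\|\hat M[J]-O_n^*S_n[J]O_n\big\|=\delta_n .
\end{equation}
It remains to show that the range of $P_n=O_nO_n^*$ is large. Take $u$ and $\alpha$ as in Lemma \ref{lem-span}, and put $\alpha^\perp=(I-\hat\Phi\hat\Phi^*)\alpha$. Then
\[
K\alpha=B\hat\Lambda^{1/2}\hat\Phi^*\alpha+K\alpha^\perp,\qquad\|K\alpha^\perp\|^2\le C^2/R+o_P(1),
\]
so that $\|u-P_nu\|\le\varepsilon+CR^{-1/2}+o_P(1)$. Here $C$ does not depend on $R$. Apply this to an orthonormal basis of a finite-dimensional subspace $\cU\subset\cV$ with projection $\Pi_\cU$. It follows that, for every $\varepsilon'>0$ and all large $R$, with high probability,
\begin{equation}\label{range}
\|(I-P_n)\Pi_\cU\|\le\varepsilon' .
\end{equation}
For part (b), take $\cU=\cV$ and $\varepsilon'=1/2$. Then $O_n$ maps onto $\cV$, and \eqref{compress} is the assertion. For part (a), choose $\cU$ with $\int\|(I-\Pi_\cU)S^v\|\le\varepsilon'$. By \eqref{range},
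\[
\|S^v[J]-P_nS^v[J]P_n\|\le2\|(I-P_n)S^v[J]\|\le2\varepsilon'\big(1+\sup_x\|S(x)\|\big).
\]
The operators $P_nS^v[J]P_n$ and $O_n^*S[J]O_n$ have the same positive eigenvalues. Weyl's inequality and \eqref{compress} complete the proof.
\end{proof}

\section{Proof of Theorem \ref{thm-low} and Proposition \ref{pro-speed}}\label{app-c}

\begin{proof}[Proof of Theorem \ref{thm-low}]
Let $S'$ and $S''$ act on $\HH'$ and $\HH''$, and write $f_i=f_i'+f_i''$ accordingly. Choose projections $P_n'$ and $P_n''$ of ranks at most $\sqrt p$ that increase to the projections onto $\HH'$ and $\HH''$. Let $V'$ be a fixed isometry from $P_n'\HH$ into $\RR^p$. Let $V$ be a uniformly distributed isometry from $P_n''\HH$ into the orthogonal complement of the range of $V'$, whose dimension is $p'\ge p-\sqrt p$. Put $U_n=V'P_n'+VP_n''$.

The components of the data in the range of $V'$ have the same law under both paths and are independent of the other components. It therefore suffices to compare the law $\PP_1$ of $V\mathbf F+\mathbf Z$ with the law $\PP_0$ of $\mathbf Z$, where $\mathbf Z$ is a standard Gaussian $p'\times n$ matrix and $\mathbf F$ has the columns $y_i=P_n''f_i''$. Define
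\[
\Sigma(\mathbf F)=\sum_{i=1}^ny_iy_i^*\otimes P_n''S''(i/n)P_n'' .
\]
This is a compression of $\sum_if_i''f_i''^*\otimes S''(i/n)$. By Chebyshev's inequality, the latter sum divided by $n$ converges in probability to $\int S''\otimes S''$ in Hilbert--Schmidt norm, and its trace divided by $n$ converges too. Fix $\nu(S'')^2<\beta<\gamma$. For a suitable $C$, the event
\[
\mathcal B=\{\|\Sigma(\mathbf F)\|\le\beta n,\ \tr\Sigma(\mathbf F)\le Cn\}
\]
then has probability tending to one. Let $\tilde\PP_1$ be the law obtained by conditioning $\mathbf F$ on $\mathcal B$. Its total variation distance from $\PP_1$ tends to zero. If $(V_1,\mathbf F_1)$ and $(V_2,\mathbf F_2)$ are independent copies of the conditioned pair, then
\[
\EE_0\big[(d\tilde\PP_1/d\PP_0)^2\big]=\EE\exp\langle V_1\mathbf F_1,V_2\mathbf F_2\rangle=\EE\exp\langle V_1,V_2\mathbf F_2\mathbf F_1^*\rangle .
\]
Let $k=\operatorname{rank}P_n''$, and realize $V_1$ as the polar factor of a standard Gaussian $p'\times k$ matrix $\Gamma$. The factor $(\Gamma^*\Gamma)^{1/2}$ is independent of $V_1$, and by invariance its mean is $\sigma I$ for some $\sigma$. Here $\sigma$ is at least the expected smallest singular value of $\Gamma$, so $\sigma\ge\sqrt{p'}-\sqrt k$ (Davidson and Szarek, 2001, Theorem II.13). Since $\EE[\Gamma\mid V_1]=\sigma V_1$, Jensen's inequality gives $\EE\exp\langle V_1,D\rangle\le\exp\{\|D\|_2^2/(2\sigma^2)\}$ for every fixed $D$. The second moment is thus at most $\EE\exp\{\|\mathbf F_2\mathbf F_1^*\|_2^2/(2\sigma^2)\}$.

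Remove the conditioning of $\mathbf F_2$ at the cost of a factor $1/\PP(\mathcal B)$. Given $\mathbf F_1$, the matrix $\mathbf F_2\mathbf F_1^*$ is then centered Gaussian with covariance $\Sigma(\mathbf F_1)$. The second moment is therefore at most
\[
\frac1{\PP(\mathcal B)}\,\EE\det\big\{I-\Sigma(\mathbf F_1)/\sigma^2\big\}^{-1/2}\le\frac1{\PP(\mathcal B)}\exp\Big\{\frac{Cn}{2(\sigma^2-\beta n)}\Big\},
\]
which is bounded because $\liminf\sigma^2/n\ge\gamma>\beta$. Contiguity follows from the Cauchy--Schwarz inequality.

If $\hat\psi_n\to\psi(S'\oplus0)$ in probability under $S'\oplus0$, contiguity gives the same convergence under $S$ with random $U_n$. Choosing for each $n$ a realization of $U_n$ at which the conditional mean of $\min\{1,|\hat\psi_n-\psi(S'\oplus0)|\}$ is at most its average gives this convergence along a deterministic sequence. Consistency under $S$ then forces $\psi(S)=\psi(S'\oplus0)$.
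\end{proof}

\begin{proof}[Proof of Proposition \ref{pro-speed}]
Put $k(x,y)=\langle\varphi(x),\varphi(y)\rangle$. The vectors $\varphi(x)\otimes\varphi(x)$ have Gram kernel $k^2$, so $\nu(\varphi\varphi^*)^2$ is the largest eigenvalue of the integral operator with kernel $k^2$. What follows is the optimization that leads to the kernel of Epanechnikov (1969).

Let $e_0=1$ and $e_j(x)=\sqrt2\cos\pi jx$, and put $g_j=\|\int\varphi e_j\|^2$. Then $\sum_jg_j=1$ and $\sum_j\pi^2j^2g_j\le L^2$. Testing the operator on the constant function and using Bessel's inequality gives $\nu^2\ge\iint k^2\ge\sum_jg_j^2$. Let $N=\sqrt5L/\pi$ and $h_j=(1-j^2/N^2)_+$. Then $\sum_jg_jh_j\ge4/5$ and $\sum_{j\ge0}h_j^2\sim8N/15$. By the Cauchy--Schwarz inequality, $\nu^2\ge(1+o(1))\,6/(5N)$, which is the asserted value.

Conversely, for an integer $N$ let $g_j$, $j\in\mathbb Z$, be proportional to $(1-j^2/N^2)_+$ with sum one. Let $\varphi$ have the coordinates $\sqrt{g_0}$, $\sqrt{2g_j}\cos2\pi jx$ and $\sqrt{2g_j}\sin2\pi jx$ for $1\le j<N$. Then $\|\varphi\|=1$ and $\|\varphi'\|^2=4\pi^2\sum_jj^2g_j\sim4\pi^2N^2/5$, so the constraint can be met with $N\sim\sqrt5L/(2\pi)$. The kernel $k^2$ is a nonnegative periodic function of $x-y$. Its largest eigenvalue is therefore its mean $\sum_jg_j^2\sim3/(5N)$, which again is the asserted value.
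\end{proof}

\end{document}
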